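# Nilpotent Schwarz Methods with Cross Points for the Helmholtz Equation: Double Sweeps and Parallel Iterations with Transmission between Neighbors Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a sequence of subdomains, Schwarz methods with Dirichlet-to-Neumann transmission conditions are nilpotent. For general media and decompositions with cross points, the known nilpotent methods send data between subdomains that are not adjacent. We study what is possible when only neighbors communicate.

We consider the Helmholtz equation with a piecewise Lipschitz principal coefficient and a Robin boundary condition, on any non-overlapping decomposition into Lipschitz polyhedra in two or three dimensions. The global problem and one Robin problem per subdomain are assumed to be well posed. At the continuous level, and for a suitable numbering, there are transmission conditions for which the double sweep method is exact after two double sweeps. One double sweep cannot suffice if the adjacency graph has a cycle and the principal coefficient is smooth, real and symmetric.

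If the graph is bipartite with diameter $D$, as for checkerboards, the parallel method can be made exact in $4D-2$ iterations with fixed conditions, and in $D+1$ if they change in the last iteration. For other graphs, finite termination is possible exactly when a second stability estimate holds. For finite differences on checkerboards with equal, even interface sizes, we obtain a nilpotent parallel method with a mesh independent bound on the degree, for all but finitely many frequencies. These are existence results, and the transmission operators depend on the global problem.

## 1. Introduction

Time-harmonic waves carry information across the whole domain, and a successful iterative solver has to do the same. Gander and Zhang [7] showed that a large family of Helmholtz solvers achieve this by approximating one algorithm, the double sweep optimized Schwarz method (DOSM). Their central convergence theorem [7, §6], which goes back to Nataf [13], states that DOSM with Dirichlet-to-Neumann (DtN) conditions is exact after one double sweep if the subdomains form a sequence. The parallel method (POSM) then needs $J$ iterations for $J$ subdomains [14], and Nier [15] extended finite termination to adjacency graphs without cycles.

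Interior cross points create cycles, and the results known for this case are of two kinds. The first kind gives up communication between neighbors only. The two-step method of Gander and Kwok [6], formulated at the continuous level in [7, §9], sends data from each subdomain to all others. The exchange operator of Pechstein [16, §7.2] is also global, and the block LU sweeps in [8, §1] couple non-adjacent subdomains through fill-in.

The second kind restricts the medium or gives up exactness. On checkerboards in a constant medium, Leng and Ju obtain the exact solution with a parallel method [10] and with $2^d$ diagonal sweeps [11], using the fields in perfectly matched layers; see also [8, §4]. Galkowski, Gong, Graham, Lafontaine and Spence [5] allow smooth nontrapping media, and obtain after finitely many iterations an error smaller than any negative power of the wavenumber. The survey [8, §1] records as open the problem of finding a general parallel nilpotent Schwarz method with cross points.

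We keep here the classical form of the algorithms. A subdomain receives only the latest Dirichlet and Neumann traces of its neighbors on the common interfaces. There are no auxiliary unknowns, no older iterates and no coarse problem. Under assumptions (A1) and (A2) of Section 3, which cover heterogeneous media and arbitrary non-overlapping polyhedral decompositions, we prove the following.

* For a suitable numbering, DOSM can be made nilpotent of degree at most two (Theorem 5.1). For a smooth, real symmetric principal coefficient, degree one is impossible if the graph has a cycle (Theorem 5.2).
* On a bipartite graph of diameter $D$, POSM can be made exact in $D+1$ iterations if the conditions change in the last one. For such smooth coefficients this is the minimum. On other graphs, finite termination is equivalent to a stability estimate (Theorem 6.1).
* On a bipartite graph, POSM with fixed conditions can be made nilpotent of degree at most $4D-2$. On other graphs, two alternating sets of conditions suffice under that estimate (Theorem 6.4).

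The last result settles the existence part of the question in [8] for non-overlapping checkerboards. Theorem 6.5 is a matrix version for finite differences, with a larger degree and finitely many frequencies excluded.

## 2. Underlying ideas

In a sequence of subdomains, each interface separates the domain, and its Cauchy data summarize everything on one side. An interface on a cycle does not have this property. We use instead that its trace space has infinite dimension. A subdomain solution which oscillates rapidly near one point of an interface is almost invisible on the other interfaces, and the neighbor can distinguish it from its own solutions. A transmission condition can therefore convert the mismatch that a subdomain observes into a signal for one chosen neighbor. Once a subdomain has received enough signals to determine the whole error, it can cancel its own part of it. The main difficulty is that a stationary method must use the same operators for collecting and for cancelling.

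Algebraically, we choose a block diagonal $K$ such that $T+KM$ is nilpotent. Problems of this type are known from decentralized control [18] and inverse eigenvalue theory [4], and we borrow Arnold's versal deformation of a Jordan block [1] to treat them.

## 3. The Helmholtz equation

We consider
$$
\mathcal Lu:=-\nabla^T(\alpha\nabla u)-\frac{\omega^2}{\kappa}u=f\ \text{ in }\Omega,\qquad \mathcal Bu:=\mathbf n^T\alpha\nabla u+p_0u=g\ \text{ on }\partial\Omega, \tag{3.1}
$$
with $f\in L^2(\Omega)$ and $g\in L^2(\partial\Omega)$. All results at the PDE level assume the following.

**(A1)** The bounded connected Lipschitz polyhedron $\Omega\subset\mathbb R^d$, $d=2,3$, is partitioned into connected Lipschitz polyhedra $\Omega_1,\dots,\Omega_J$, $J\ge2$, which are unions of simplices of a fixed triangulation. The complex matrix $\alpha$ is Lipschitz on each simplex, and $\operatorname{Re}\xi^*\alpha\xi\ge c|\xi|^2$ with $c>0$. The functions $\omega^2/\kappa$ and $p_0$ are bounded.

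**(A2)** Problem (3.1) is uniquely solvable in $H^1$. So is the problem on each $\Omega_j$ with $\mathbf n_j^T\alpha\nabla u+p_ju$ prescribed on $\Gamma_j:=\partial\Omega_j\setminus\partial\Omega$, for some bounded function $p_j$.

Because of the cross points, we work slightly above the energy space. We recall some facts for a triangulated Lipschitz polyhedron $O$ and $|t|<1/2$; see [12]. The dual of $H^t(O)$ is $H^{-t}(O)$, and $H^t(O)$ is the direct sum of the spaces $H^t$ on the simplices. The same holds on $\partial O$ with its facets. Hence $\alpha$ is a multiplier on $H^t(O)$. The trace maps $H^{1+t}(O)$ to $H^{1/2+t}(\partial O)$.

**Lemma 3.1.** *For all sufficiently small $s>0$, the form $\int_O(\alpha\nabla v)^T\nabla\varphi+v\varphi$ defines an isomorphism $H^{1+s}(O)\to H^{1-s}(O)'$.*

*Proof.* The operator is bounded for $|s|<1/2$, and invertible for $s=0$ by the Lax–Milgram lemma. By Šneĭberg's theorem [17], an operator which is bounded between two complex interpolation scales and invertible at an interior parameter is also invertible at nearby parameters. ∎

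We need this lemma for finitely many polyhedra and coefficients, and fix one $s\in(0,1/2)$ for all of them. The lower order and boundary terms are compact. By (A2) and the Fredholm alternative, the operators of the global problem and of the local Robin problems are thus isomorphisms $H^{1+s}\to(H^{1-s})'$.

If $\chi$ is continuous, and smooth on each closed simplex, the product rule gives
$$
\Big|\int_O(\alpha\nabla(\chi v))^T\nabla\varphi-\int_O(\alpha\nabla v)^T\nabla(\chi\varphi)\Big|\le C\|v\|_{H^1(O)}\|\varphi\|_{H^{1-s}(O)}. \tag{3.2}
$$

We sometimes use unique continuation: if $\alpha$ is real, symmetric and Lipschitz, a solution of $\mathcal Lv=0$ on a connected open set which vanishes on an open subset is zero [9, §17.2].

## 4. Notation and interface estimates

### 4.1. Domain decomposition

We call $i$ and $j$ neighbors, and write $i\sim j$, if $\Omega_i$ and $\Omega_j$ share a facet. The union of their common facets is $\Gamma_{ij}$. This defines a connected graph $\mathcal G$, whose diameter is $D$. Subdomains which meet only at cross points or cross edges are not neighbors, so checkerboards have bipartite graphs.

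Fix a unit normal $\nu$ on each facet. If $v\in H^{1+s}(\Omega_j)$ and $\mathcal Lv\in L^2$, its Cauchy data $\gamma v=(v,\nu^T\alpha\nabla v)$ belong to the separable Hilbert space
$$
Z_j:=\bigoplus_{i\sim j}Z_{ij},\qquad Z_{ij}=Z_{ji}:=\bigoplus_{\text{facets }F\subset\Gamma_{ij}}H^{1/2+s}(F)\times H^{-1/2+s}(F).
$$
We write $z|_{ij}$ for the component in $Z_{ij}$, extended by zero when needed. An operator defined on $Z_{ij}$ acts on $Z_i$ and $Z_j$ through this component. On $Z:=\bigoplus_jZ_j$, the exchange of data is the unitary involution $(\Pi z)_j|_{ij}:=z_i|_{ij}$.

Let $X_j\subset Z_j$ consist of the Cauchy data of solutions of $\mathcal Lv=0$ in $\Omega_j$ with $\mathcal Bv=0$ on $\partial\Omega_j\cap\partial\Omega$, and put $X:=\bigoplus_jX_j$. The Robin trace of (A2) is an operator $\rho_j:Z_j\to\mathcal N_j:=H^{-1/2+s}(\Gamma_j)$, which acts on each interface separately. Solving the Robin problem gives a bounded inverse $\mathcal E_j$ of $\rho_j|_{X_j}$. In particular, $X_j$ is closed.

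### 4.2. Transmission conditions

A transmission operator is a bounded map $\mathcal B_j:Z_j\to\mathcal N_j$, that is,
$$
\mathcal B_j\gamma v=\mathcal Q_j(\mathbf n_j^T\alpha\nabla v)+\mathcal P_jv.
$$
Like the exterior DtN operator, $\mathcal Q_j$ and $\mathcal P_j$ may be nonlocal on all of $\Gamma_j$. We always require $\mathcal B_j|_{X_j}$ to be an isomorphism. This means that the subdomain problem
$$
\mathcal Lu_j=f\ \text{ in }\Omega_j,\qquad \mathcal Bu_j=g\ \text{ on }\partial\Omega_j\cap\partial\Omega,\qquad \mathcal B_j\gamma u_j=\mathcal B_j(\gamma u_i|_{ij})_{i\sim j} \tag{4.1}
$$
is well posed. Both of the following algorithms start from arbitrary interface data in $Z$.

> **Algorithm 1 (DOSM).** Solve (4.1) for $j=1,\dots,J-1$, and then for $j=J,\dots,1$, always with the latest data of the neighbors. As in [7], the forward and the backward sweep may use different transmission operators. These are the same in every double sweep.

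> **Algorithm 2 (POSM).** Solve (4.1) for all $j$ simultaneously, with the data of the previous iteration.

A method is *exact after $n$ iterations* if its $n$-th iterate solves (3.1) for all sources and initial data. A stationary method is then *nilpotent of degree at most $n$*.

For the Cauchy data $x$ of the error, a subdomain solve reads
$$
x_j\leftarrow\pi_j(\Pi x)_j,\qquad \pi_j:=(\mathcal B_j|_{X_j})^{-1}\mathcal B_j .
$$
Here $\pi_j$ is a bounded projection of $Z_j$ onto $X_j$. Every such projection occurs, since we can take $\mathcal B_j=\rho_j\pi_j$. It therefore suffices to construct projections.

### 4.3. Stability at cross points

We consider the two estimates
$$
(S_+)\quad\|x\|\le C\|x-\Pi x\|,\qquad\qquad (S_-)\quad\|x\|\le C\|x+\Pi x\|,\qquad x\in X.
$$
The second one concerns the problem in which the solution and its flux change sign across every interface.

**Lemma 4.1.** *Estimate $(S_+)$ holds. Estimate $(S_-)$ holds if $\mathcal G$ is bipartite. For $d=2$ and any graph, it holds if $x+\Pi x=0$, $x\in X$, implies $x=0$.*

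*Proof.* We begin with a local estimate. Let $O$ be a triangulated polyhedron which is starlike with respect to a ball. Let $w$ be of class $H^{1+s}$ on each simplex, with piecewise gradient $\mathbf F$ and jumps $[w]$ on the interior facets. We claim that
$$
\|\mathbf F\|_{H^s}\le C\Big(\|\mathbf F\|_{L^2}+\sum\|[w]\|_{H^{1/2+s}}+\sup_{\|\varphi\|_{H^{1-s}(O)}=1}\Big|\int_O(\alpha\mathbf F)^T\nabla\varphi\Big|\Big). \tag{4.2}
$$
For $\varphi\in C_c^\infty(O)$, integration by parts on the simplices turns $\int_O(\mathbf F_k\partial_l\varphi-\mathbf F_l\partial_k\varphi)$ into pairings of $\varphi$ with tangential derivatives of $[w]$. These derivatives lie in $H^{s-1/2}$ of the facets. Hence $\|\operatorname{curl}\mathbf F\|_{H^{s-1}(O)}\le C\sum\|[w]\|_{H^{1/2+s}}$.

Costabel and McIntosh [2, (3.12) and Corollary 3.4] construct operators $\mathcal R_1,\mathcal R_2$, bounded from $H^t(O)$ to $H^{t+1}(O)$ for every real $t$, such that $\mathbf F=\nabla\mathcal R_1\mathbf F+\mathcal R_2\operatorname{curl}\mathbf F$. The second term is bounded in $H^s$ by the jumps. Applying Lemma 3.1 to $v=\mathcal R_1\mathbf F$ proves (4.2).

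Now let $x\in X$, with subdomain solutions $u=(u_j)$. Let $\chi$ be the hat function of a vertex of the triangulation, and let $O$ be its star. This set is starlike with respect to a small ball, which at a boundary vertex is displaced along the axis of an interior cone. Apply (4.2) to $w=\chi u$. By (3.2) and Green's formula on each $\Omega_j$, the supremum is bounded by the Neumann jumps and $\sum_j\|u_j\|_{H^1}$. Summing over the vertices gives
$$
\|x\|\le C\sum_j\|u_j\|_{H^{1+s}}\le C\Big(\|x-\Pi x\|+\sum_j\|u_j\|_{H^1}\Big). \tag{4.3}
$$
The map $x\mapsto u\in\bigoplus_jH^1(\Omega_j)$ is compact, and $I-\Pi$ is injective on $X$ by (A2). The usual compactness argument removes the last term and proves $(S_+)$.

If $\mathcal G$ is bipartite, changing the sign of $x_j$ on one color turns $(S_+)$ into $(S_-)$.

Let finally $d=2$. At a boundary vertex, or a vertex where an even number of interface edges meet, there are signs $\theta=\pm1$ on the triangles of the star which change exactly across the interfaces. We apply (4.2) to $\theta\chi u$. At any other vertex, we glue two copies of the star into a fan which goes twice around the vertex. Such signs exist on this fan. We map its triangles affinely onto the sectors of a regular polygon, and apply (4.2) there with the transformed coefficient, which is still elliptic and piecewise Lipschitz. In both cases Green's formula is used on each sector between consecutive interfaces, and the jumps that occur are those in $x+\Pi x$. This proves (4.3) with $x+\Pi x$, and we conclude as before. ∎

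**Remark 4.2.** The uniqueness condition holds if $\alpha$ is real symmetric, $\operatorname{Im}(\omega^2/\kappa)\ge0$ and $\operatorname{Im}p_0<0$. Indeed, if $x=-\Pi x$, the interface terms cancel in the energy identity. Its imaginary part gives zero Cauchy data on $\partial\Omega$, and unique continuation from simplex to simplex gives $x=0$. Thus $(S_-)$ holds for all two dimensional decompositions of such impedance problems.

### 4.4. Signals between neighbors

In the next lemma, $W_{ij}$ writes a signal in $\Omega_i$, and $R_{ij}$ reads it on $\Gamma_{ij}$.

**Lemma 4.3.** *There is a constant $C$ such that, for every $\varepsilon>0$ and every ordered pair $i\sim j$, there are operators $W_{ij}:\ell^2\to X_i$ and $R_{ij}:Z_{ij}\to\ell^2$ of norm at most $C$ with*
$$
R_{ij}W_{ij}=I,\qquad \|(W_{ij}h)|_{ik}\|\le\varepsilon\|h\|\quad(k\ne j),\qquad \|R_{ij}x\|\le\varepsilon\|x\|\quad(x\in X_j).
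$$

*Proof.* We write $\equiv$ for equality modulo compact operators. Take a small ball centered inside a facet of $\Gamma_{ij}$ and meeting no other facet. Let $\psi$ be a smooth cutoff supported in this ball and equal to one near its center.

If $v$ solves the local Robin problem with datum $\lambda$, then by (3.2) the solution with datum $\psi\lambda$ differs from $\psi v$ by at most $C\|v\|_{H^1}$ in $H^{1+s}$. Therefore $\psi\mathcal E_l\equiv\mathcal E_l\psi$ for $l=i,j$.

Choose an isometry $\iota$ of $\ell^2$ into $\{\lambda\in\mathcal N_i:\psi\lambda=\lambda\}$, and put $W:=\mathcal E_i\iota$. Then
$$
W\equiv\psi W, \tag{4.4}
$$
so the components of $W$ on the other interfaces are compact.

By $(S_+)$, there is a bounded $L:Z\to X$ with $L(I-\Pi)=I$ on $X$. For $z\in Z_{ij}$, regard $\psi z$ as an element of $Z_i\subset Z$, and define
$$
Rz:=\iota^*\rho_i\big(L(I-\Pi)\psi z\big)_i .
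$$
On $X_i$ we have $\psi\equiv\mathcal E_i\psi\rho_i$, and hence $RW\equiv\iota^*\psi\iota=I$. For $x\in X_j$, the argument of $L$ is $(I-\Pi)\Pi\psi x=-(I-\Pi)\psi x$. Up to a compact operator, $L$ maps this to $-\mathcal E_j\psi\rho_jx\in X_j$, whose $i$-th component vanishes. Thus $R|_{X_j}\equiv0$.

Let $\tau_n$ be the right shift by $n$ places in $\ell^2$. If we replace $W,R$ by $W\tau_n,\tau_n^*R$, all these compact errors tend to zero in norm. For large $n$, take $W_{ij}=W\tau_n$ and $R_{ij}=(\tau_n^*RW\tau_n)^{-1}\tau_n^*R$. ∎

From now on, constants $C$ and those in $O(\cdot)$ are independent of $\varepsilon$. In each proof, $\varepsilon$ is eventually fixed at a sufficiently small positive value.

## 5. Double sweep Schwarz methods for arbitrary decompositions

We number the subdomains so that each $j>1$ has a neighbor with a smaller index. This is always possible, and the sequential and lexicographic numberings have this property.

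**Theorem 5.1.** *Assume (A1), (A2) and such a numbering. Then there are transmission operators for which Algorithm 1 is nilpotent of degree at most two.*

*Proof.* Choose for each $j>1$ a smaller neighbor, called its parent. This also defines the children of each index. For $z$ in $Z_j$ or $\mathcal N_j$, let $z^-$ and $z^+$ be the parts on the interfaces with smaller and larger neighbors. The first backward sweep will bring the whole error to $\Omega_1$. The second forward sweep will turn it into one signal $h$, which the second backward sweep will ignore.

*Step 1: reference conditions.* We define $\Lambda_j:\ell^2\to Z_j$, $\beta_j:Z_j\to\mathcal N_j$ and $\Phi_j:\ell^2\to X_j$ successively for $j=1,\dots,J$. Put $\Lambda_1=0$ and $\beta_1=\rho_1$. For $j>1$ with parent $p$, put
$$
\Lambda_jh:=\sum_{i\sim j,\ i<j}(\Phi_ih)|_{ij},\qquad \beta_j:=\rho_j\big(I-\Lambda_j(R_{pj}\Lambda_j)^{-1}R_{pj}\big).
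$$
For every $j$ and each child $k$ of $j$, put
$$
\widetilde W_{jk}h:=(\beta_j|_{X_j})^{-1}\rho_j\big((W_{jk}h)|_{jk}\big),\qquad \Phi_j:=\sum_{k\text{ child of }j}\widetilde W_{jk}.
$$
Lemma 4.3 and induction give
$$
R_{pj}\Lambda_j=I+O(\varepsilon),\qquad \beta_j|_{X_j}=\rho_j|_{X_j}+O(\varepsilon),\qquad \widetilde W_{jk}=W_{jk}+O(\varepsilon).
$$
The inverses therefore exist and are uniformly bounded. By construction,

* $\beta_j\Lambda_j=0$;
* $(\beta_jz)^+=\rho_jz^+$, and $(\beta_jz)^-$ depends only on $z^-$;
* $\beta_j\widetilde W_{jk}h$ vanishes on all interfaces except $\Gamma_{jk}$.

*Step 2: the backward sweep.* There are closed infinite dimensional subspaces $U,U'\subset\ell^2$ with
$$
R_{ji}\widetilde W_{ik}U\perp U'\qquad\text{whenever $j$ and $k$ are children of $i$}. \tag{5.1}
$$
To find them, choose the vectors of two orthonormal sequences alternately. Each new vector has to satisfy only finitely many orthogonality conditions.

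For $j>1$, applying $R_{pj}$ shows that $(x,h)\mapsto x+\Lambda_jh$ is bounded below on $X_j\times U$. Each $z\in Z_j$ thus has a unique decomposition
$$
z=x+\Lambda_jh+m,\qquad x\in X_j,\quad h\in U,\quad m\perp X_j+\Lambda_jU. \tag{5.2}
$$
With an isometry $\iota_j:Z_j\to U'$, define the backward projection
$$
\pi_j^bz:=x+\varepsilon^{-1}W_{jp}\iota_jm.
$$
It annihilates $\Lambda_jU$. For $j=1$, use (5.2) with $h=0$ and put $\pi_1^bz:=x$.

*Step 3: the error can be read off at $\Omega_1$.* Run the backward sweep from errors $y_j\in X_j$, $j<J$. Let $z_j=x_j+\Lambda_jh_j+m_j$ be the data received by $j$, and let $v_j=\pi_j^bz_j$ be the new errors. Suppose that
$$
(\beta_jy_j)^-=(\beta_jz_j)^-,\qquad j<J. \tag{5.3}
$$
This is a linear condition on $y$ alone. We claim that
$$
\|v\|\le C\|m_1\|. \tag{5.4}
$$
Put $\mu:=\max_j\|m_j\|$. For neighbors $i<j$, the received data satisfy
$$
v_j|_{ij}=(x_i+m_i)|_{ij},\qquad y_i|_{ij}=(x_j+m_j)|_{ij}+(\Phi_ih_j)|_{ij}. \tag{5.5}
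$$
Since $j$ is not the parent of $i$, Lemma 4.3 gives $\|(v_i-x_i)|_{ij}\|\le\mu$. By the first identity, all jumps of $v$ are $O(\mu)$. Estimate $(S_+)$ yields $\|v\|\le C\mu$, and hence $\|x_j\|\le C\mu/\varepsilon$.

Next consider, for $i<J$,
$$
y_i':=y_i-\sum_{k\text{ child of }i}\widetilde W_{ik}h_k\in X_i.
$$
By (5.3) and Step 1, $(\beta_iy_i')^-=(\beta_i(x_i+m_i))^-$. On an interface $\Gamma_{ij}$ with $j>i$, the functions $\beta_i\Phi_ih_j$ and $\beta_i\sum_k\widetilde W_{ik}h_k$ coincide: both equal $\beta_i\widetilde W_{ij}h_j$ if $j$ is a child of $i$, and both vanish otherwise. The second identity in (5.5) therefore gives
$$
(\beta_iy_i')|_{ij}=\rho_i\big((x_j+m_j)|_{ij}\big).
$$
Since $\beta_i|_{X_i}$ has a uniformly bounded inverse, we obtain $\|y_i'\|\le C\mu/\varepsilon$.

Finally let $i$ be the parent of $j$, and let $P'$ be the orthogonal projection onto $U'$. Apply $P'R_{ji}$ to the second identity in (5.5). All terms containing an $h_k$ vanish by (5.1), and there remains
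$$
P'R_{ji}y_i'=P'R_{ji}(v_j+m_j)-\varepsilon^{-1}\iota_jm_j.
$$
The left side has norm at most $\varepsilon\|y_i'\|\le C\mu$. Thus $\|m_j\|\le C\varepsilon\mu$ for all $j>1$. For $C\varepsilon<1$ this forces $\mu=\|m_1\|$, which proves (5.4). We now fix $\varepsilon$.

*Step 4: the forward sweep.* Let $\mathcal V\subset X$ be the closure of the space of all $v$ obtained in Step 3. Estimate (5.4) extends to $\mathcal V$, with $\|m_1\|=\operatorname{dist}((\Pi v)_1,X_1)$. Choose an isometry $\iota:\mathcal V\to U$ and a number $t>0$. For $j<J$, put
$$
\pi_j^0:=(\beta_j|_{X_j})^{-1}\beta_j,\qquad \zeta_jv:=t\Lambda_j\iota v+(\Pi v)_j^+ .
$$
The operator $(I-\pi_1^0)\zeta_1$ is bounded below on $\mathcal V$ by (5.4). For $j>1$, the operator $(I-\pi_j^0)\Lambda_j=\Lambda_j$ is bounded below, so the same is true of $(I-\pi_j^0)\zeta_j$ once $t$ is large. Fix such a $t$, and let $L_j:Z_j\to\mathcal V$ be a bounded left inverse of $(I-\pi_j^0)\zeta_j$. Define
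$$
\pi_j^f:=\pi_j^0+(t\Phi_j\iota-\pi_j^0\zeta_j)L_j(I-\pi_j^0).
$$
This is a projection onto $X_j$. Since $(\beta_j\Phi_jh)^-=0$ and $(\beta_j\zeta_jv)^-=0$, it satisfies
$$
(\beta_j\pi_j^fz)^-=(\beta_jz)^-\quad(z\in Z_j),\qquad \pi_j^f\zeta_jv=t\Phi_j\iota v\quad(v\in\mathcal V). \tag{5.6}
$$

*Step 5: two double sweeps.* Start from any error. Within one double sweep, a subdomain receives the same data from its smaller neighbors in both sweeps. The first identity in (5.6) therefore gives (5.3), and the error $v$ after the first double sweep lies in $\mathcal V$.

Put $h:=t\iota v$. By induction on $j$, in the second forward sweep subdomain $j$ receives $\zeta_jv$, and its error becomes $\Phi_jh$. In the second backward sweep, subdomain $J$ receives $\Lambda_Jh$, so its error becomes zero. If the errors of all $k>j$ are zero, then $j$ receives $\Lambda_jh$, and its error becomes zero as well. ∎

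The degree one of the sequential case cannot be retained.

**Theorem 5.2.** *Assume (A1) and (A2), let $\alpha$ be real, symmetric and smooth in $\Omega$, and suppose that $\mathcal G$ has a cycle. Then Algorithm 1 is not exact after one double sweep, whatever the numbering and the transmission operators.*

*Proof.* Call an index branching if it has at least two larger neighbors. The smallest index on a cycle is branching. Let $j$ be the smallest index which has a smaller branching neighbor $i$. By minimality, $i$ has another neighbor $k>j$.

Let $\mathcal T$ consist of $i$ and all indices reached from $i$ along decreasing paths. By the choice of $j$, each element of $\mathcal T\setminus\{i\}$ has only one larger neighbor, and this neighbor lies in $\mathcal T$. Every edge leaving $\mathcal T$ thus joins $i$ to an index $\ge j$.

Let $w_f$ solve (3.1) with $g=0$, and suppose first that $f=0$ on $\Omega_l$ for all $l\in\mathcal T$. As initial error, take $\gamma w_f$ on the interfaces whose smaller index is in $\mathcal T$, and zero elsewhere. The forward sweep produces the error $\gamma w_f$ for $l\in\mathcal T$, and zero for all other $l<j$. If the double sweep is exact, the backward projection of $j$ must then satisfy $\pi_j^b(\gamma w_f|_{ij})=0$.

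Let $\phi$ be the composition of $\pi_j^b$ with any bounded linear functional. There is $v\in L^2(\Omega)$ with
$$
\phi(\gamma w_f|_{ij})=\int_\Omega fv\qquad\text{for all }f\in L^2(\Omega).
$$
We have just shown that $v=0$ on $\Omega_l$ for $l\notin\mathcal T$, in particular on $\Omega_j$ and $\Omega_k$. Choosing $f=\mathcal Lw$ gives
$$
\phi(\gamma w|_{ij})=\int_\Omega(\mathcal Lw)v,\qquad w\in C_c^\infty(\Omega). \tag{5.7}
$$
Hence $\mathcal Lv=0$ away from $\overline{\Gamma_{ij}}$. Interior regularity and unique continuation across $\Gamma_{ik}$ show that $v=0$ on $\Omega_i$.

By (5.7), $\phi$ now vanishes on all smooth Cauchy data supported in a small ball around an interior point of a facet of $\Gamma_{ij}$. By density, $\pi_j^b\psi=0$ for the cutoff in the proof of Lemma 4.3. Take $W=\mathcal E_j\iota$ as in that proof, with $i$ and $j$ interchanged. Then $W=\pi_j^b(W-\psi W)$ is compact by (4.4), although $\rho_jW$ is an isometry of $\ell^2$. This is a contradiction. ∎

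## 6. Optimal parallel Schwarz methods

Let $P$ be the orthogonal projection of $Z$ onto $X$, and put $Y_j:=Z_j\ominus X_j$ and $Y:=\bigoplus_jY_j$. We call an operator *local* if it is block diagonal with respect to the subdomains. The families of projections $\pi_j$ are exactly the operators $P+K(I-P)$ with $K:Y\to X$ local. After the first iteration the error lies in $X$, where Algorithm 2 acts as
$$
E=T+KM,\qquad T:=P\Pi|_X,\qquad M:=(I-P)\Pi|_X. \tag{6.1}
$$
The operator $T$ is self-adjoint, $M^*M=I-T^2$, and $\|x\mp\Pi x\|^2=2\|x\|^2\mp2(Tx,x)$. Thus $(S_+)$ and $(S_-)$ together imply $\|T\|<1$, and then **$M$ is bounded below**.

### 6.1. Changing the conditions in the last iteration

**Theorem 6.1.** *Assume (A1) and (A2), and allow the transmission operators of Algorithm 2 to depend on the iteration.*

1. *If $(S_-)$ fails, no choice is exact after a fixed finite number of iterations.*
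2. *If $(S_-)$ holds, some choice is exact after $2D+2$ iterations. If $\mathcal G$ is bipartite, some choice is exact after $D+1$ iterations. In both cases the operators change only in the last iteration.*
3. *If $\alpha$ is real, symmetric and smooth in $\Omega$, no choice is exact after fewer than $D+1$ iterations.*

*Proof.* Each iteration maps $x\in X$ to $-x+O(\|x+\Pi x\|)$. Hence $n$ iterations map it to $(-1)^nx+O(\|x+\Pi x\|)$, and exactness implies $(S_-)$. This proves the first claim.

For the second claim, choose isometries $\iota_i:Y_i\to\ell^2$ and put $K_i:=\varepsilon^{-1}\sum_{k\sim i}W_{ik}\iota_i$. Then $\widehat E:=\varepsilon E$ is uniformly bounded. For $i\sim j$, Lemma 4.3 gives
$$
R_{ij}(M\widehat Ex)_j=\iota_i(Mx)_i+O(\varepsilon\|x\|).
$$
Let $\xi\in X$ be the error after the first iteration. Applying this identity along a walk of length $\ell$ from $i$ to $j$, we find
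$$
\|(M\xi)_i\|\le C\|(M\widehat E^\ell\xi)_j\|+C\varepsilon\|\xi\|. \tag{6.2}
$$

Suppose that $\mathcal G$ is not bipartite. For any $i$ there is an edge $\{b,c\}$ whose ends have the same distance from $i$. Going from $i$ to $j$ by shortest paths through $c$, or through $b$ and then $c$, gives two walks of consecutive lengths at most $2D+1$. The even one can be extended to length $\ell=2D$ by going back and forth. Summing (6.2) over $i$ and taking $\varepsilon$ small shows that $\xi\mapsto(ME^\ell\xi)_j$ is bounded below for every $j$. There is therefore a bounded $K_j'$ with
$$
(TE^\ell\xi)_j+K_j'(ME^\ell\xi)_j=0\qquad\text{for all }\xi. \tag{6.3}
$$
Using $K'$ in iteration $\ell+2$ gives zero error.

If $\mathcal G$ is bipartite, take $\ell=D-1$. For fixed $j$, both terms in (6.3) depend only on the part of $\xi$ on one color, so we may assume that $\xi$ is supported there. Then $M\xi$ is supported on indices whose distance from $j$ has the parity of $\ell$. These distances are at most $\ell$, so (6.2) applies to all such indices, and we conclude as before.

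For the third claim, let $i,j$ have distance $D$. Take a solution of $\mathcal Lw=0$ in $\Omega_i$ which is not identically zero on a ball $B\Subset\Omega_i$, and put $f=\overline w\,1_B$ and $g=0$. For zero initial data, the first $D$ iterates vanish on $\Omega_j$. If the solution $u$ vanished there too, unique continuation would give $\operatorname{supp}u\subset\overline B$. Then $\int_B|w|^2=\int(\mathcal Lu)w=0$, a contradiction. ∎

For a sequence of subdomains, $D+1=J$ is the count of [14]. For an $m\times m$ checkerboard, $D+1=2m-1$ is the count obtained in [10] for a constant medium.

### 6.2. Fixed conditions at the PDE level

We need two lemmas. The first is an operator version of Arnold's deformation [1]. Given an involution $\sigma$, we call an operator *even* if it commutes with $\sigma$, and *odd* if it anticommutes with $\sigma$.

**Lemma 6.2.** *Let $\mathcal H$ be a Hilbert space, and let $S$ be the shift on $\mathcal H^N$ with blocks $S_{t+1,t}=I$. Let $\sigma$ be a block diagonal unitary involution for which $S$ is odd. For each $k=0,\dots,N-1$, select one block position $(t,t+k)$. There is $\delta>0$, depending only on $N$, with the following property. If $\Delta_1$ is odd, $\Delta_2$ is even, and both have norm at most $\delta$, then*
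$$
\Delta_1+(S+V)(I+\Delta_2)
$$
*is similar to $S$ for some odd $V$ supported in the selected positions.*

*Proof.* We first solve $V+SG-GS=F$ for given $F$. On the $k$-th diagonal, put $g_t:=G_{t,t+k+1}$, so that $(SG-GS)_{t,t+k}=g_{t-1}-g_t$. For $k<0$ all the $g_t$ that occur are free, and we solve recursively. For $k\ge0$ the only constraints are $g_0=g_{N-k}=0$. They are met by placing $\sum_tF_{t,t+k}$ in the selected block of $V$.

This gives linear maps $V(F)$ and $G(F)$, with bounds depending only on $N$. For odd $F$, we may replace them by their odd and even parts, respectively.

The identity $\big(\Delta_1+(S+V)(I+\Delta_2)\big)(I+G)=(I+G)S$, with $V=V(F)$ and $G=G(F)$, is equivalent to
$$
F=-\Delta_1(I+G)-(S+V)\Delta_2(I+G)-VG.
$$
On the odd operators of norm at most $\eta\le1$, the right side is odd, has norm $O(\delta+\eta^2)$, and has Lipschitz constant $O(\delta+\eta)$. Choosing first $\eta$ and then $\delta$ small gives a fixed point with $\|G\|<1$. ∎

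The second lemma discards redundant data by local operations. It is related to the results on sums of operator ranges in [3].

**Lemma 6.3.** *Let $L$ be a closed subspace of a Hilbert sum $H_1\oplus\dots\oplus H_J$. There is a block diagonal orthogonal projection $Q$ which maps $L$ isomorphically onto $\operatorname{ran}Q$, with an inverse bounded in terms of $J$ only.*

*Proof.* For $J=1$, project onto $L$. For $J>1$, let $p$ be the projection onto $H_1$. Split $L=L_+\oplus L_-$ into the spectral subspaces for $(1/2,1]$ and $[0,1/2]$ of the compression of $p$ to $L$. Then $pL_+\perp pL_-$, and both $p|_{L_+}$ and $(I-p)|_{L_-}$ are bounded below by $2^{-1/2}$.

Let $Q_1$ project onto $pL_+$, and obtain $Q'$ by induction for $(I-p)L_-$. For $Q=Q_1\oplus Q'$,
$$
Q(y_++y_-)=\big(py_+,\ Q'(I-p)y_++Q'(I-p)y_-\big).
$$
This map is triangular, and its diagonal blocks have inverses bounded in terms of $J$. ∎

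Choose an edge $\{a,b\}$ of $\mathcal G$, and let $r$ be the largest distance of an index from the set $\{a,b\}$. In a bipartite graph the distances to $a$ and to $b$ differ by one, so $r\le D-1$.

**Theorem 6.4.** *Assume (A1) and (A2).*

1. *If $\mathcal G$ is bipartite, there are fixed transmission operators for which Algorithm 2 is nilpotent of degree at most $4r+2\le4D-2$.*
2. *For any graph, if $(S_-)$ holds, there are two sets of transmission operators whose alternating use makes Algorithm 2 exact after $8D+2$ iterations.*

*Proof.* Let $\mathcal G$ be bipartite, and let $\sigma$ multiply by $+1$ on one color and by $-1$ on the other. Then $T$ and $M$ are odd. With $N:=4r+1$, it suffices to achieve $E^N=0$ in (6.1).

*Step 1: separating the signals.* Let $\mathbb H$ be the sum of one copy of $\ell^2$ for each ordered pair $i\sim j$. Define $W:\mathbb H\to X$, $R:X\to\mathbb H$, $W':\mathbb H\to Y$ and $R':Y\to\mathbb H$ by
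$$
(Wh)_i=\sum_{j\sim i}W_{ij}h_{ij},\qquad (Rx)_{ij}=R_{ij}x_i,
$$
$$
(W'h)_j=(I-P)\sum_{i\sim j}(W_{ij}h_{ij})|_{ij},\qquad (R'y)_{ij}=R_{ij}y_j.
$$
Lemma 4.3 gives, with errors $O(\varepsilon)$,
$$
RW\approx I,\qquad R'W'\approx I,\qquad MW\approx W',\qquad R'M\approx R.
$$
The maps $(x,h)\mapsto x+Wh$ and $(y,h)\mapsto y+W'h$ thus identify $\ker R\oplus\mathbb H$ with $X$, and $\ker R'\oplus\mathbb H$ with $Y$, with uniform bounds in both directions. They are local if the copy $(i,j)$ is assigned to subdomain $i$ in $X$ and to subdomain $j$ in $Y$. In these coordinates,
$$
M=M'\oplus I+O(\varepsilon),
$$
where the diagonal block $M':\ker R\to\ker R'$ is odd and uniformly bounded below.

Apply Lemma 6.3 to $\operatorname{ran}M'\subset\ker R'$. With the resulting local projection $Q$, put
$$
\widetilde M:=(Q\oplus I)M,\qquad M_0:=QM'\oplus I.
$$
Then $\widetilde M=M_0+O(\varepsilon)$. Moreover, $M_0$ is an odd isomorphism of $X$ onto $\widetilde Y:=\operatorname{ran}Q\oplus\mathbb H$ with uniformly bounded inverse.

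*Step 2: arranging a shift.* Let $\mathcal D_k$ be the set of indices at distance at most $k$ from $\{a,b\}$. Define $\mathcal I_0,\dots,\mathcal I_N$ by
$$
\mathcal I_t=\{a,b\}\quad(0\le t\le2r),\qquad \mathcal I_{2r+k}=\mathcal D_k,\quad \mathcal I_{3r+1+k}=\mathcal D_{r-k}\quad(0\le k\le r).
$$
Each index in $\mathcal I_{t-1}$ has a neighbor in $\mathcal I_t$, and conversely.

We say that level $t\in\{1,\dots,N\}$ uses the pair $(i,j)$ if $i\in\mathcal I_{t-1}$ and $j\in\mathcal I_t$. Level $3r+1$ uses all pairs. Split each copy of $\ell^2$ orthogonally into infinite dimensional pieces, one for each level using it. Assign $\ker R$ and $\operatorname{ran}Q$ to level $3r+1$. We obtain
$$
X=\bigoplus_{t=1}^NX^t,\qquad \widetilde Y=\bigoplus_{t=1}^NY^t,\qquad M_0X^t=Y^t.
$$
The parts of $Y^t$ and $X^{t+1}$ belonging to subdomain $j$ have infinite dimension if $j\in\mathcal I_t$, and are zero otherwise. There is thus a local $K_0$ which maps $Y^t$ unitarily onto $X^{t+1}$ for $t<N$ and vanishes on $Y^N$.

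Put $S:=K_0M_0$, and identify $X^t$ with $\mathcal H:=X^1$ through $S^{t-1}$. These identifications and their inverses are uniformly bounded. They turn $S$ into the shift on $\mathcal H^N$, and $\sigma$ into a block diagonal unitary involution.

*Step 3: correcting the errors.* Select the positions $(1,k+1)$ for $0\le k<2r$, and $(N-k,N)$ for $2r\le k\le4r$. Each selected position $(t,t')$ satisfies $\mathcal I_{t-1}=\mathcal I_{t'}=\{a,b\}$.

If $V$ is odd and supported in these positions, then $VM_0^{-1}$ is even and involves only the subdomains $a$ and $b$. They have different colors, so $VM_0^{-1}$ is local.

For small $\varepsilon$, apply Lemma 6.2 with $\Delta_1=\varepsilon T$ and $\Delta_2=M_0^{-1}(\widetilde M-M_0)$. The operator
$$
K:=\varepsilon^{-1}(K_0+VM_0^{-1})(Q\oplus I)
$$
is local, and $\varepsilon(T+KM)=\Delta_1+(S+V)(I+\Delta_2)$ is similar to $S$. Hence $E^N=0$, which proves the first claim.

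For the second claim we may assume that $\mathcal G$ is not bipartite. Consider the bipartite graph with vertices $(j,c)$, $c\in\{0,1\}$, and edges $(i,0)\sim(j,1)$ for $i\sim j$. By the walks constructed in the proof of Theorem 6.1, it is connected and has diameter at most $2D+1$. Attach copies of $X_j$ and $Z_j$ to $(j,c)$.

The operators of Lemma 4.3 carry over to this graph. Its operator $M$ consists of two copies of the original one, and is bounded below. Steps 1–3 used nothing else, so they give projections $\pi_{j,c}$ for which the iteration on this graph is nilpotent of degree at most $8D+2$. Using $\pi_{j,c}$ in the iterations $n\equiv c\pmod 2$ of the original method gives the claim. ∎

For an $m\times m$ checkerboard we can take $r=m-1$. The bound is then $4m-2$, twice the lower bound in Theorem 6.1.

### 6.3. Fixed conditions at the matrix level

Lemma 4.3 has no analogue on a fixed mesh, but Lemma 6.2 still applies. Consider
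$$
A(\omega)=A_0+\omega A_1-\omega^2A_2,
$$
where $A_0$ has the five point ($d=2$) or seven point ($d=3$) pattern, $A_1$ and $A_2$ are diagonal, and $A_2$ is invertible. Partition the grid points into a checkerboard of $J\ge2$ boxes.

For each grid link leaving box $j$, the box has an inner value and its own ghost copy of the outer value. Collect the ghost values in $\mathbf x_j$ and the inner values in $\mathbf y_j$. The subdomain problem consists of the rows of $A(\omega)\mathbf u=\mathbf f$ in the box and the transmission condition
$$
P_j\mathbf x_j+Q_j\mathbf y_j=P_j\widehat{\mathbf x}_j+Q_j\widehat{\mathbf y}_j, \tag{6.4}
$$
where the hats denote the previous values of the neighbors at the same grid points.

**Theorem 6.5.** *Suppose that every interface is crossed by the same even number $2n$ of links. For all but finitely many $\omega\in\mathbb C$, there are complex matrices $P_j,Q_j$ for which the subdomain problems are uniquely solvable and the parallel iteration (6.4) is nilpotent of degree at most $4dJ$. The exceptional set may depend on the mesh and the coefficients.*

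*Proof.* Exclude the finitely many $\omega$ for which $A(\omega)$ or one of its diagonal subdomain blocks is singular. Homogeneous subdomain solutions then satisfy $\mathbf y=H\mathbf x$, where $H(\omega)$ is local, rational in $\omega$, and tends to zero as $|\omega|\to\infty$.

For a local matrix $K$, take $Q_j=K_j$ and $P_j=I-K_jH_j$. Since $P_j+Q_jH_j=I$, the subdomain problems are uniquely solvable. Let $\Pi_h$ exchange the two entries belonging to each link. After the first iteration, the errors satisfy $\widehat{\mathbf x}=\Pi_hH\mathbf x$ and $\widehat{\mathbf y}=\Pi_h\mathbf x$. The iteration matrix for the ghost values is therefore
$$
E=T+K\Pi_h(I-T^2),\qquad T:=\Pi_hH.
$$

Let $e<dJ$ be the number of edges of $\mathcal G$. Doubling each edge gives an Eulerian multigraph, so some walk of length $2e$ uses every edge exactly twice. Follow this walk and then retrace it. The resulting walk $j_0,\dots,j_N$, with $N=4e$, uses every ordered pair of neighbors exactly twice, and $j_{2e-l}=j_{2e+l}$.

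Assign to step $t$ one half of the ghost values of box $j_{t-1}$ on its interface with $j_t$, using each half once. This splits the ghost values into $N$ copies $X^t$ of $\mathbb C^n$. Both $\Pi_hX^t$ and $X^{t+1}$ belong to box $j_t$, so the shift has the form $S=K_0\Pi_h$ with $K_0$ local.

Let $\sigma$ be given by the two colors. On the diagonal $k=2l-1$, select the position $(2e-l+1,\,2e+l)$. Select any position on the even diagonals, where odd matrices vanish. Since $j_{2e-l}=j_{2e+l}$, the matrix $V\Pi_h$ is local for every odd $V$ supported in these positions. Lemma 6.2, with $\Delta_1=T$ and $\Delta_2=-T^2$, now gives a local $K=K_0+V\Pi_h$ with $E^N=0$ whenever $|\omega|$ is large.

After clearing denominators, $E^N=0$ is a polynomial system in $\omega$ and the entries of $K$. By Chevalley's theorem, projections of constructible sets are constructible. The set of non-excluded $\omega$ for which this system has a solution is therefore finite or has finite complement in $\mathbb C$. It contains all large $\omega$, so its complement is finite. Counting the first iteration, the degree is at most $4e+1\le4dJ$. ∎

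## 7. Conclusions

Under (A1) and (A2), exact Schwarz methods with cross points do not need communication between distant subdomains. At the continuous level, the double sweep theorem of [7] extends to all non-overlapping polyhedral decompositions at the price of a second double sweep. On checkerboards the parallel method can be made nilpotent as well, with a degree proportional to the diameter.

Our transmission operators depend on the global problem, as exact DtN operators do. We have no bounds for their norms in terms of $\omega$ or $J$, and we do not claim that they are cheap to approximate. On a fixed mesh we have proved only Theorem 6.5, and not the counts two and $O(D)$. It also remains open whether one fixed set of conditions suffices for the parallel method on graphs that are not bipartite, and whether $(S_-)$ follows from uniqueness on such graphs in three dimensions.
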